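\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A Two-Sided Spectral Telescope: The Possible Spectral Gaps of Random-Scan Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral telescope of Qin and Wang bounds the gap of a random-scan Gibbs sampler from below by a product of worst-case conditional gaps.
We make the telescope two-sided.
If $g_l$ is the gap at block size $l$ for an arbitrary target with $n$ components, then $(n-l)g_l/[l(1-g_l)]$ is nondecreasing in $l$.
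Every nondecreasing sequence in $[0,1]$ occurs, so this determines all possible sequences of gaps.
We then characterize the targets for which a positive telescope product equals the single-site gap.
We also strengthen the lower side of the telescope, allowing conditional gaps that depend on the position and may vanish.
The results are illustrated on P\'olya urns, log-concave targets, and a target whose single-site product bound is zero.
\end{abstract}

\section{Introduction}

A random-scan Gibbs sampler with block size $l$ refreshes $l$ randomly chosen components of an $n$-component state from their conditional distribution.
Write $\Gap(n,l)$ for its spectral gap, and $\Gap(m,l)$ for the worst gap of the same algorithm when all but $m$ components are held fixed.
The main theorem of \citet{qw}, called the spectral telescope, gives
\begin{equation}\label{eq:qw}
\Gap(n,l)\ge \prod_{m=l+1}^n \Gap(m,m-1).
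\end{equation}
Those authors asked when this bound is exact, whether position-dependent conditional gaps can replace the worst-case ones, and whether the target needs to have a density.

Inequality \eqref{eq:qw} extends the local-to-global theorem of \citet{al}, which underlies spectral independence \citep{alo}, and it has a precursor in \citet{ccl}.
The localization schemes of \citet{ce} and the decomposition framework of \citet{qin} yield it without a density.
On finite spaces there is an average-case version, in which the product is replaced by a harmonic mean over the orders of conditioning \citep{aasv,alv,ajkpv}.
Under a smallness condition on two-component conditional distributions, the Bochner method gives sharp gaps without any product \citep{gz,cl,ll}.

Much less is known in the opposite direction, from small blocks to large ones.
\citet{qjw} compare different block sizes, again through worst-case conditional gaps.
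\citet{ajkpv} proved that a large single-site gap implies spectral independence, and \citet[Lemma~1.4]{cl} found the sharp form of this implication.
These last two results, which are the closest to ours, relate only the extreme block sizes $1$ and $n-1$.

Our main result, Theorem~\ref{thm:main}, supplies the missing side for every pair of block sizes.
For any target and $1\le l<m<n$,
\begin{equation}\label{eq:two}
\Gap(n,m)\,\Gap(m,l)\;\le\;\Gap(n,l)\;\le\;\frac{c\,\Gap(n,m)}{1-(1-c)\,\Gap(n,m)},
\qquad c=\frac{l(n-m)}{m(n-l)}.
\end{equation}
The new inequality is also a lower bound on $\Gap(n,m)$ that needs no information on conditional gaps.
For instance, a single-site gap of the optimal order $1/n$ forces a gap of the optimal order $m/n$ at every block size $m$.
Theorem~\ref{thm:range} shows that this inequality and the bounds $0\le\Gap(n,l)\le l/n$ are the only constraints on the sequence $\Gap(n,1),\dots,\Gap(n,n-1)$.

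We then turn to the first two questions of \citet{qw}.
Theorem~\ref{thm:exact} settles the exactness question for $l=1$ whenever the product is positive: \eqref{eq:qw} is an equality if and only if its factors are those of a P\'olya urn or of a product measure.
Theorems~\ref{thm:stop} and~\ref{thm:mean} give position-dependent lower bounds.
The first contains both \eqref{eq:qw} and the harmonic-mean bound.
Unlike those bounds, both theorems can remain informative when conditional gaps vanish with positive probability.

Section~\ref{sec:prelim} fixes notation.
The results are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:ex}, and proved in Section~\ref{sec:proof}.
We first describe the idea behind the new side of \eqref{eq:two}.

\subsection{From small blocks to large ones: High level ideas}

Updating a block removes an orthogonal projection of the function being averaged.
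The subspace removed by a large block contains those removed by its sub-blocks, so the sub-blocks provide test vectors for it.

Take $n=4$, and suppose that $f$ is a unit eigenfunction of the single-site sampler with eigenvalue $1-g<1$.
Let $u_i$ be the part of $f$ removed by updating component~$i$.
Then $\sum_i u_i=4gf$ and $\sum_i\|u_i\|^2=4g$.
For a uniformly random pair $\{i,j\}$, these identities give
\[
\E\langle f,u_i+u_j\rangle=2g,\qquad \E\|u_i+u_j\|^2=\tfrac43\,g(1+2g).
\]
By Cauchy--Schwarz, updating the pair removes a part of $f$ whose squared norm is at least $3g/(1+2g)$ on average.
Thus the odds $g/(1-g)$ are at least tripled.
The individual products $\langle u_i,u_j\rangle$ depend on the target, but only their sum enters, because the pair is random.

This is an operator analogue of the inequality $p(1-p)h'(p)\ge h(p)[1-h(p)]$ of \citet{ms} for the reliability $h(p)$ of a relay network.
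Their setting corresponds to projections on a one-dimensional space.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$, and let $X=(X_1,\dots,X_n)$ have distribution $\Pi$ on a product of measurable spaces.
No density is assumed.
We suppose that $L_0^2(\Pi)$, the space of centered square-integrable functions, is nonzero.
For self-adjoint operators, $A\succeq B$ means that $A-B$ is positive semi-definite.
The symbol $\avg$ denotes a uniform average.

For $\Gamma\subset[n]=\{1,\dots,n\}$, let $X_{-\Gamma}$ consist of the components outside $\Gamma$, and put
\[
Q_\Gamma f=f-\E[f\mid X_{-\Gamma}].
\]
This is an orthogonal projection on $L^2(\Pi)$, and $\|Q_\Gamma f\|^2=\E\,\var(f\mid X_{-\Gamma})$.
If $\Gamma\subset S$, the range of $Q_\Gamma$ lies in that of $Q_S$.
For $l\le|S|$, define
\[
L_l^S=\avg_{\Gamma\subset S,\;|\Gamma|=l}Q_\Gamma,\qquad L_l=L_l^{[n]}.
\]
The sampler with block size $l$ has Markov operator $I-L_l$.

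Let $\Gap(m,l)$ be the largest $b\in[0,1]$ such that $L_l^S\succeq bQ_S$ for all $S$ of size $m$.
For $m=n$ this is the spectral gap.
For $m<n$ it is at least as large as the quantity used by \citet{qw}, since it ignores null sets of conditioning values.
Testing on a nonconstant function of a single component shows that $\Gap(n,l)\le l/n$.

The following facts are known; (a) and (b) are versions of the telescope and of the correlation bound in \citet{qw}.
We include proofs that need no density.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $l\le k\le m\le n$, then $\Gap(m,l)\ge\Gap(m,k)\,\Gap(k,l)$.
\item[(b)] Let $m\ge2$. Suppose that, whenever $|S|=m$ and $i,j\in S$ are distinct, the maximal correlation of $X_i$ and $X_j$ given $X_{-S}$ is at most $\rho$. Then $\Gap(m,m-1)\ge(1-1/m)(1-\rho)$.
\item[(c)] Let $X'$ and $X''$ be independent, each with $n$ components, and let $X_i=(X_i',X_i'')$. Then $\Gap(n,l)$ for $X$ is the smaller of its values for $X'$ and $X''$.
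\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|S|=m$, we have $L_l^S=\avg_{S'\subset S,\,|S'|=k}L_l^{S'}\succeq\Gap(k,l)L_k^S$.

(b) Put $u_i=\E[f\mid X_{-S},X_i]-\E[f\mid X_{-S}]$ and $s=\sum_{i\in S}\|u_i\|^2$.
The hypothesis gives $|\langle u_i,u_j\rangle|\le\rho\|u_i\|\|u_j\|$, so $\|\sum_i u_i\|^2\le[1+(m-1)\rho]s$.
Since $s=\langle Q_Sf,\sum_iu_i\rangle$, it follows that $s\le[1+(m-1)\rho]\|Q_Sf\|^2$.
Finally, $\langle f,L_{m-1}^Sf\rangle=\|Q_Sf\|^2-s/m$.

(c) Here $I-Q_\Gamma=(I-Q_\Gamma')\otimes(I-Q_\Gamma'')\preceq(I-Q'_\Gamma)\otimes I$.
The space $L_0^2(\Pi)$ is the orthogonal sum of the invariant subspaces $L_0^2(\Pi')\otimes L^2(\Pi'')$ and $1\otimes L_0^2(\Pi'')$.
On these, $L_l$ is bounded below by the gaps of $X'$ and $X''$, respectively.
Functions of $X'$ alone or of $X''$ alone give the reverse inequality.
\end{proof}

\section{A Two-Sided Structure}\label{sec:main}

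\subsection{The two-sided telescope}

For $1\le l<m\le n-1$, set $c_{l,m}=l(n-m)/[m(n-l)]\in(0,1)$.
For $1\le l\le n-1$, define the \emph{odds ratio}
\[
r_l=\frac{n-l}{l}\cdot\frac{\Gap(n,l)}{1-\Gap(n,l)}\in[0,1].
\]
It compares the odds of the gap with the odds of $l/n$, the gap for independent components.

\begin{theorem}[Two-Sided Telescope]\label{thm:main}
Let $1\le l<m\le n-1$ and $c=c_{l,m}$. Then
\begin{equation}\label{eq:op}
L_m\succeq L_l\,[cI+(1-c)L_l]^{-1}.
\end{equation}
In particular, \eqref{eq:two} holds. Its upper bound is equivalent to $r_l\le r_m$.
\end{theorem}

Since \eqref{eq:op} is an operator inequality, it also controls individual functions.
For $f\in L_0^2(\Pi)$, let $\sigma_l^2(f)\in[0,\infty]$ be the asymptotic variance of the ergodic averages of $f$ under the stationary sampler with block size $l$.

\begin{corollary}\label{cor:block}
For $1\le l<m\le n-1$ and $f\in L_0^2(\Pi)$,
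\[
\frac{\Gap(n,m)}{m}\ge\frac{\Gap(n,l)}{l},
\qquad
\sigma_m^2(f)-\|f\|^2\le c_{l,m}\left[\sigma_l^2(f)-\|f\|^2\right].
\]
\end{corollary}

So the gap per updated component never decreases as the blocks grow.

\subsection{The possible sequences of gaps}

The next result shows that Theorem~\ref{thm:main} captures every relation among the gaps at different block sizes.

\begin{theorem}\label{thm:range}
A sequence $(s_1,\dots,s_{n-1})$ equals $(r_1,\dots,r_{n-1})$ for some target if and only if
\[
0\le s_1\le s_2\le\dots\le s_{n-1}\le1 .
\]
The target can be chosen to have a bounded density with respect to a product probability measure.
\end{theorem}

\subsection{Exactness of the product bound}

Fix $l\le n-2$. Put $t_l=1$ and $t_m=\prod_{k=l+1}^m\Gap(k,k-1)$, so that \eqref{eq:qw} reads $\Gap(n,l)\ge t_n$.

\begin{theorem}\label{thm:exact}
Suppose that $t_n>0$.
\begin{enumerate}
\item[(a)] If $t_{n-1}=c+(1-c)t_n$ with $c=c_{l,n-1}$, then $\Gap(n,l)=t_n$.
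\item[(b)] If $\Gap(n,l)=t_n$, then $m\mapsto\binom ml t_m$ agrees on $\{l,\dots,n\}$ with a polynomial of degree at most $l$.
\item[(c)] Let $l=1$. Then $\Gap(n,1)=t_n$ if and only if there is a $\kappa\in[0,1/(n-1))$ such that
\begin{equation}\label{eq:kappa}
\Gap(m,m-1)=\frac{m-1}{m}\cdot\frac{1-(m-1)\kappa}{1-(m-2)\kappa},\qquad m=2,\dots,n.
\end{equation}
\end{enumerate}
\end{theorem}

For the single-site sampler, exactness can therefore be decided from the factors alone.
The sequences \eqref{eq:kappa} are those for which the trickle-down theorem of \citet{opp} is tight at every level; see also \citet{gm}.
On finite spaces, the ``if'' half of (c) can also be deduced from \citet[Lemma~1.4]{cl}.

\subsection{Position-dependent conditional gaps}

Call a $\sigma(X_{-S})$-measurable variable $\gamma_S\in[0,1]$ a \emph{local bound for $(S,l)$} if $L_l^S\succeq\gamma_SQ_S$, where $\gamma_S$ acts by multiplication.
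Any measurable lower bound on the gap of the block-$l$ sampler for the distribution of $X_S$ given $X_{-S}$ has this property.

Fix sizes $n=m_0>m_1>\dots>m_J=l$.
For $j<J$ and each $S$ of size $m_j$, let $\gamma_S$ be a local bound for $(S,m_{j+1})$.
Let $S_0\supset\dots\supset S_J$ be a uniformly random chain of sets with these sizes, independent of $X$.
Let $\mathcal F_j$ be generated by $S_0,\dots,S_j$ and $X_{-S_j}$.
The next theorem allows the conditioning to be abandoned when it runs into a poor local bound.

\begin{theorem}\label{thm:stop}
Let $\tau\in\{0,\dots,J\}$ be an $(\mathcal F_j)$-stopping time such that $\gamma_{S_j}>0$ for $j<\tau$, and put $M=\prod_{j<\tau}\gamma_{S_j}^{-1}$.
Suppose that, for constants $A\ge0$ and $B>0$, almost surely
\[
\E[M\ind_{\tau<J}\mid X]\le A,\qquad \E[M\ind_{\tau=J}\mid S_J,X_{-S_J}]\le B .
\]
Then $\Gap(n,l)\ge(1-A)/B$.
\end{theorem}

With $\tau=J$ this is the harmonic-mean bound mentioned in the Introduction, and with constant local bounds it becomes \eqref{eq:qw}.
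Stopping a localization process is a familiar device; \citet{hmrw}, for example, use it to obtain weak Poincar\'e inequalities.
Here it gives a full spectral gap, because the stopped mass is controlled conditionally on $X$.

\begin{corollary}\label{cor:eps}
For $l<m\le n$ and $|S|=m$, let $\gamma_S$ be a local bound for $(S,m-1)$, and let $b_m\in(0,1]$.
Suppose that, almost surely, $\gamma_S<b_m$ for at most a fraction $\varepsilon_m$ of the sets of size $m$. Then
\[
\Gap(n,l)\ge\prod_{m=l+1}^nb_m-\sum_{m=l+1}^n\varepsilon_m\prod_{k=l+1}^mb_k .
\]
\end{corollary}

The estimate behind Theorem~\ref{thm:main} also gives a bound through an arithmetic mean of local bounds at a single level.

\begin{theorem}\label{thm:mean}
Let $1\le l<m\le n-1$, and let $\gamma_S$ be a local bound for $(S,l)$ whenever $|S|=m$.
Suppose that $L_l$ is injective on $L_0^2(\Pi)$, and that $\avg_{S\supset\Gamma,\,|S|=m}\gamma_S\ge\bar\gamma$ almost surely for each $\Gamma$ of size $l$. Then
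\[
\Gap(n,l)\ge\frac{\bar\gamma-c_{l,m}}{1-c_{l,m}}.
\]
\end{theorem}

For $l=1$, $m=2$ and constant local bounds, this is the global trickle-down bound \citep[Theorem~1.1]{cl}.

\subsection{Additional remarks}

The proof of \eqref{eq:op} applies to any two random blocks $\Gamma\subset S$ that are independent of $X$.
One replaces $L_l$ and $L_m$ by $\E Q_\Gamma$ and $\E Q_S$, and takes $c\in(0,1]$ to be an upper bound on the squared maximal correlation of $\Gamma$ and $S$.
Nonuniform scans are therefore covered as well.

For $l\ge2$, Theorem~\ref{thm:exact} provides a sufficient condition and a necessary one, and we do not have a characterization.

\section{Examples}\label{sec:ex}

\subsection{A family for which the two sides meet}

For $\theta>0$, let $P\sim\mathrm{Beta}(\theta/2,\theta/2)$ and, given $P$, let $Z_1,\dots,Z_n$ be independent $\mathrm{Bernoulli}(P)$ variables.
For $\theta=0$, let all the $Z_i$ equal a single fair bit.
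This is the P\'olya urn with parameter $\theta$.

\begin{proposition}\label{pro:urn}
For the P\'olya urn, $r_1=\dots=r_{n-1}=\theta/(\theta+n)$.
\end{proposition}

\begin{proof}
Two components have correlation $\rho=1/(\theta+1)$.
Hence $\sum_i(Z_i-1/2)$ is an eigenfunction of $L_{n-1}$ with eigenvalue $(1-1/n)(1-\rho)$, which gives $r_{n-1}\le\theta/(\theta+n)$.

Let $\theta>0$. Given $n-m$ components, $P$ has a beta distribution whose parameters sum to $\theta+n-m$.
Two of the remaining components then have correlation $1/(\theta+n-m+1)$, and this is their maximal correlation since they are binary.
By Lemma~\ref{lem:basic},
\[
\Gap(n,1)\ge\prod_{m=2}^n\frac{m-1}{m}\cdot\frac{\theta+n-m}{\theta+n-m+1}=\frac{\theta}{n(\theta+n-1)}.
\]
Equivalently, $r_1\ge\theta/(\theta+n)$, which is trivial for $\theta=0$.
Theorem~\ref{thm:main} completes the proof.
\end{proof}

The factors in this product are those in \eqref{eq:kappa}, with $\kappa=1/(\theta+n-1)$.

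By contrast, consider the uniform distribution on the corner of the cube, for which \citet{qw} showed that the product is positive.
Two free components are uniform on a triangle and have correlation $-1/2$, so $\Gap(2,1)\le1/4$.
Then \eqref{eq:kappa} would require $\kappa\ge1/2$.
The single-site product is therefore strictly below the true gap for every $n\ge3$.

\subsection{Log-concave targets}

Let $\Pi$ have density proportional to $e^{-W}$ on $\mathbb R^n$.
Suppose that $W$ is continuously differentiable and $\lambda$-strongly convex, and that each $\partial_iW$ is $\beta$-Lipschitz in $x_i$.
By \citet[Corollary~3.7]{alz}, $\Gap(n,1)\ge\lambda/(\beta n)$.
Corollary~\ref{cor:block} turns this into
\[
\frac{\lambda}{\beta}\cdot\frac ln\le\Gap(n,l)\le\frac ln\qquad\text{for all }l,
\]
even though the smoothness constant of $W$ on a block of size $l$ can be of order $l\beta$.

It matters that the blocks are random.
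Let $n$ be even, and take the Gaussian whose precision matrix has diagonal entries $1$ and off-diagonal entries $1/2$.
Then $\lambda/\beta=1/2$, so $\Gap(n,n/2)\ge1/4$.
The sums over two fixed halves have correlation $-n/(n+2)$, so the sampler that chooses between these halves has gap at most $1/(n+2)$.

\subsection{A target whose product bound is zero}

Let $(X_1,X_2,X_3)$ have density $1+x_1x_2x_3$ with respect to the uniform distribution on $\{-1,1\}^2\times(-1,1)$.
Given $X_3$, the single-site sampler on the other two components has gap $(1-|X_3|)/2$.
Both \eqref{eq:qw} and the harmonic-mean bound thus give only $\Gap(3,1)\ge0$.

The components are pairwise independent, so we may take $\gamma_{[3]}=2/3$.
Given $X_1$, we have $\E[X_2\mid X_1,X_3]=X_1X_3$, so $X_2$ and $X_3$ have maximal correlation $\rho=1/\sqrt3$.
The same holds with $X_1$ and $X_2$ exchanged, and we take $\gamma_{\{1,3\}}=\gamma_{\{2,3\}}=(1-\rho)/2$.
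Apply Theorem~\ref{thm:stop} with sizes $3,2,1$, stopping early exactly when $S_1=\{1,2\}$.
Then $A=1/2$ and $B=3/(1-\rho)$ are admissible, and $\Gap(3,1)\ge(1-\rho)/6$.

Now let the target consist of $n/3$ independent copies of this triple.
Regard each copy as having $n$ components, all but three of them constant.
Lemma~\ref{lem:basic}(c) and Corollary~\ref{cor:block} give
\[
\Gap(n,l)\ge\frac{1-\rho}{2}\cdot\frac ln\qquad\text{for all }l,
\]
which is of the optimal order.
Conditioning on $X_3$ close to $1$ and testing on $X_1+X_2$ shows that $\Gap(m,m-1)\le1-2/m$ for $2\le m<n$.
So for $l<n$, the product in \eqref{eq:qw} is at most $l(l-1)/[n(n-2)]$.

\section{Derivation of Main Results}\label{sec:proof}

\subsection{The two-sided telescope}

This subsection proves Theorem~\ref{thm:main} and Corollary~\ref{cor:block}.
We start with a classical eigenvalue bound for the Johnson scheme \citep{del}.

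\begin{lemma}\label{lem:johnson}
Let $\Gamma\subset S$ be a uniformly random nested pair of sizes $1\le l<m\le n-1$, and let $u$ map the sets of size $l$ into a Hilbert space. Then, with $c=c_{l,m}$,
\[
\E\big\|\E[u(\Gamma)\mid S]\big\|^2\le c\,\E\|u(\Gamma)\|^2+(1-c)\|\E u(\Gamma)\|^2 .
\]
\end{lemma}

\begin{proof}
After expanding in an orthonormal basis and subtracting the mean, we may assume that $u$ is real and centered.
Averaging from size $l$ to size $m$ can be done one size at a time, and $c_{l,m}=\prod_{k=l}^{m-1}c_{k,k+1}$.
So it is enough to treat the sizes $k$ and $k+1$.

For a function $u$ on $k$-sets and $|S|=k+1$, let $U_ku(S)=\sum_{\Gamma\subset S,\,|\Gamma|=k}u(\Gamma)$.
With adjoints taken for counting measure, a comparison of matrix entries gives
\[
U_k^*U_k=U_{k-1}U_{k-1}^*+(n-2k)I .
\]
Both $U_k$ and $U_k^*$ map functions with sum zero to functions with sum zero.
Let $\mu_k$ be their common squared norm on such functions, with $\mu_0=0$.
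Then $\mu_k\le\mu_{k-1}+n-2k$, whence $\mu_k\le k(n-k-1)$.
Since $\E[u(\Gamma)\mid S]=U_ku(S)/(k+1)$,
\[
\E\big(\E[u(\Gamma)\mid S]^2\big)\le\frac{\mu_k\binom nk}{(k+1)^2\binom n{k+1}}\,\E\, u(\Gamma)^2\le c_{k,k+1}\,\E\, u(\Gamma)^2 .\qedhere
\]
\end{proof}

Apply the lemma to $u(\Gamma)=Q_\Gamma h$, where $h\in L^2(\Pi)$.
Its mean is $L_lh$, and its conditional mean given $S$ is $L_l^Sh$.
As $Q_\Gamma$ is a projection, $\E\|u(\Gamma)\|^2=\langle h,L_lh\rangle$.
Therefore
\begin{equation}\label{eq:second}
\avg_{|S|=m}\|L_l^Sh\|^2\le\langle h,L_lDh\rangle,\qquad D=cI+(1-c)L_l .
\end{equation}

The operator $D$ is invertible because $c>0$.
Given $f$, put $h=D^{-1}f$.
The vector $L_l^Sh$ lies in the range of $Q_S$, so expanding $\|Q_Sf-L_l^Sh\|^2\ge0$ gives
\[
\|Q_Sf\|^2\ge2\langle f,L_l^Sh\rangle-\|L_l^Sh\|^2 .
\]
Average over $|S|=m$ and use \eqref{eq:second}:
\[
\langle f,L_mf\rangle\ge2\langle f,L_lh\rangle-\langle h,L_lDh\rangle=\langle f,L_lD^{-1}f\rangle .
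\]
This is \eqref{eq:op}.
It says that $L_m\succeq\phi(L_l)$, where $\phi(x)=x/[c+(1-c)x]$ is strictly increasing on $[0,1]$.
The spectral theorem on $L_0^2(\Pi)$ now gives
\begin{equation}\label{eq:phi}
\Gap(n,m)\ge\phi(\Gap(n,l)).
\end{equation}
Solving for $\Gap(n,l)$ yields the upper bound in \eqref{eq:two}, and the lower bound is Lemma~\ref{lem:basic}(a).
Since $\phi(x)/[1-\phi(x)]=x/[c(1-x)]$, inequality \eqref{eq:phi} is equivalent to $r_l\le r_m$.
This proves Theorem~\ref{thm:main}.

The first claim of Corollary~\ref{cor:block} follows from \eqref{eq:phi}, because $\Gap(n,l)\le l/n$ and $c+(1-c)l/n=l/m$.
For the second, let $L$ be positive semi-definite, and let $\langle f,L^{-1}f\rangle\in[0,\infty]$ be the integral of $1/x$ against the spectral measure of $f$.
This equals $\sup_h\{2\langle f,h\rangle-\langle h,Lh\rangle\}$, so it decreases as $L$ increases.
Hence \eqref{eq:op} implies
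\[
\langle f,L_m^{-1}f\rangle\le c\,\langle f,L_l^{-1}f\rangle+(1-c)\|f\|^2 .
\]
It remains to use the standard formula $\sigma_l^2(f)=2\langle f,L_l^{-1}f\rangle-\|f\|^2$ \citep{kv}.

\subsection{Targets with prescribed gaps}

The ``only if'' half of Theorem~\ref{thm:range} is contained in Theorem~\ref{thm:main}.
For the other half, we encode a P\'olya urn so that any $k$ components reveal the corresponding draws, while fewer components reveal nothing.
We use a separate additive sharing for each set of size $k$, an idea taken from secret sharing \citep{isn}.
Ordinary additive shares cannot move under single-site updates, so we first construct shares that mix well.

\begin{lemma}\label{lem:share}
Let $k\ge2$ and $\varepsilon\in(0,1]$, and let $(p_z)$ be finitely many positive numbers with sum $1$.
There are a compact abelian group $G$ and distributions $\nu_z$ on $G^k$, carried by disjoint sets, such that:
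\begin{enumerate}
\item[(i)] $\sum_zp_z\nu_z$ is the uniform (Haar) distribution on $G^k$;
\item[(ii)] under $\nu_z$, any $k-1$ components are independent and uniform;
\item[(iii)] the single-site sampler for $\nu_z$ has gap at least $(1-\varepsilon)/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $N$ with $1/N\le\varepsilon\min_zp_z$, and let $G=\mathbb Z_N\times\mathbb Z_N\times(\mathbb R/\mathbb Z)$.
Partition $\mathbb R/\mathbb Z$ into intervals $I_z$ of length $p_z$, and set
\[
C_z=\{(a,b,x)\in G:\ x+ab/N\in I_z\}.
\]
These sets partition $G$, and $C_z$ has measure $p_z$.
Let $\nu_z$ be uniform on $\{y\in G^k:y_1+\dots+y_k\in C_z\}$.
Properties (i) and (ii) are immediate.

Write $e(x)=\exp(2\pi\mathrm ix)$, and consider a nontrivial character $\chi(a,b,x)=e((\alpha a+\beta b)/N+jx)$. Then
\[
\int_{C_z}\chi=\Big(\int_{I_z}e(jx)\,\mathrm dx\Big)\cdot\frac1{N^2}\sum_{a,b}e\Big(\frac{\alpha a+\beta b-jab}{N}\Big).
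\]
If $N$ does not divide $j$, the second factor has modulus $1/N$.
If $j$ is a nonzero multiple of $N$, the first factor has modulus at most $1/(\pi|j|)\le1/N$.
If $j=0$, the second factor vanishes.
In all cases $|\int_{C_z}\chi|\le\varepsilon p_z$.

Under $\nu_z$, condition on $k-2$ components with sum $w$.
The remaining components $Y,Y'$ have uniform marginals, and
\[
\E[\chi(Y')\mid Y]=\overline{\chi(Y+w)}\;p_z^{-1}\int_{C_z}\chi .
\]
The characters form an orthonormal basis, and their images are orthogonal.
So the maximal correlation of $Y$ and $Y'$ is at most $\varepsilon$.
If fewer than $k-2$ components are fixed, any two others are independent by (ii).
Parts (a) and (b) of Lemma~\ref{lem:basic} give (iii).
\end{proof}

\begin{lemma}\label{lem:step}
Let $1\le m\le n-1$ and $s\in[0,1)$.
Some target with a bounded density has $r_l=s$ for $l\le m$ and $r_l=1$ for $m<l\le n-1$.
\end{lemma}

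\begin{proof}
Let $Z$ be the P\'olya urn with $\theta/(\theta+n)=s$.
If $m=n-1$, take $X=Z$.
Otherwise let $k=n-m\ge2$.
The distribution of $Z_T$ is the same for all sets $T$ of size $k$.
Apply Lemma~\ref{lem:share} to its positive probabilities, with $\varepsilon=(n-1)/(\theta+n-1)$.
With this choice, $(1-\varepsilon)/n$ is the single-site gap of $Z$.

Given $Z$, draw $Y^T=(Y^T_i)_{i\in T}$ from $\nu_{Z_T}$, independently for the different sets $T$ of size $k$.
Define
\[
X_i=(Y_i^T)_{T\ni i},\qquad i\in[n].
\]
The distribution of $X$ is a finite mixture of distributions with bounded densities with respect to the product of Haar measures.
Each $Y^T$ determines $Z_T$, so $Z$ is a function of $X$.

\emph{Large blocks.}
If $|T|=k$, then $X_T$ consists of $Y^T$ and of proper subvectors of the other $Y^{T'}$.
Given $Z$ and $Y^T$, the entries of those subvectors are independent and uniform by (ii).
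The vector $Y^T$ is uniform by (i).
Thus any $k$ components of $X$ are independent.
Lemma~\ref{lem:basic}(b) applies with $\rho=0$ at all sizes from $n-k+2=m+2$ upward.
Hence $\Gap(n,l)\ge l/n$, that is, $r_l=1$, for $l>m$.

\emph{Blocks of size at most $m$.}
Let $|\Lambda|\ge k$.
Every $i\in\Lambda$ lies in some $T\subset\Lambda$ of size $k$, so $X_\Lambda$ determines $Z_\Lambda$.
By (ii), the distribution of $X_\Lambda$ given $Z$ depends only on $Z_\Lambda$.
These two facts imply
\[
\E[f(Z)\mid X_\Lambda]=\E[f(Z)\mid Z_\Lambda].
\]
Thus, for $|\Gamma|\le m$, the projection $Q_\Gamma$ preserves the space $\mathcal H$ of functions of $Z$, and acts there as it does for the urn.
By Proposition~\ref{pro:urn}, $r_m\le s$.

\emph{Single sites.}
The self-adjoint operator $L_1$ preserves $\mathcal H$, and hence also $\mathcal H^\perp$.
On the centered functions in $\mathcal H$, it is bounded below by the gap of the urn, $(1-\varepsilon)/n$.
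Conditionally on $Z$, regard each $Y^T$ as having $n$ components, with constants outside $T$.
By (iii), its single-site gap is then at least $(1-\varepsilon)/n$.
By Lemma~\ref{lem:basic}(c), the same holds for $X$ given $Z$.
So for $f\in\mathcal H^\perp$,
\[
\langle f,L_1f\rangle\ge\frac1n\sum_i\E\,\var(f\mid X_{-\{i\}},Z)\ge\frac{1-\varepsilon}{n}\,\E\,\var(f\mid Z)=\frac{1-\varepsilon}{n}\|f\|^2 .
\]
Therefore $r_1\ge s$, and Theorem~\ref{thm:main} gives $r_1=\dots=r_m=s$.
\end{proof}

Now let $0\le s_1\le\dots\le s_{n-1}\le1$.
For each $m$ with $s_m<1$, take the target of Lemma~\ref{lem:step} with $s=s_m$.
Take also $n$ independent fair bits, for which every odds ratio is $1$.
Combine these targets independently, as in Lemma~\ref{lem:basic}(c).
The result has $r_l=\min_{m\ge l}s_m=s_l$ for each $l$, which proves Theorem~\ref{thm:range}.

\subsection{Exactness of the product bound}

We prove the three parts of Theorem~\ref{thm:exact} in order.

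Under the hypothesis of (a), $\Gap(n,n-1)=t_n/t_{n-1}=\phi(t_n)$, where $\phi$ is formed with $c=c_{l,n-1}$.
By \eqref{eq:phi}, $\Gap(n,l)\le t_n$, and \eqref{eq:qw} gives equality.

For (b), choose unit vectors $f_j\in L_0^2(\Pi)$ with $\langle f_j,L_lf_j\rangle\to t_n$, and fix $m\in\{l,\dots,n\}$.
For $|S|=m$, put $R_S=L_l^S-t_mQ_S$.
Lemma~\ref{lem:basic}(a) gives $0\preceq R_S\preceq I$ and $t_m\langle f_j,L_mf_j\rangle\ge t_n$.
On the other hand,
\[
\langle f_j,L_lf_j\rangle=\avg_{|S|=m}\langle f_j,R_Sf_j\rangle+t_m\langle f_j,L_mf_j\rangle .
\]
It follows that $t_m\langle f_j,L_mf_j\rangle\to t_n$, and that $\|R_Sf_j\|^2\le\langle f_j,R_Sf_j\rangle\to0$ for every $S$. Hence
\begin{equation}\label{eq:limit}
\avg_{|S|=m}\|L_l^Sf_j\|^2=t_m^2\langle f_j,L_mf_j\rangle+o(1)\longrightarrow t_mt_n .
\end{equation}

We now expand the left-hand side.
Let $\Gamma,\Gamma'$ have size $l$, and write $d=|\Gamma\cup\Gamma'|$, so that $l\le d\le2l$.
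A fraction $\binom md/\binom nd$ of the sets of size $m$ contains both.
Since $\binom md\binom dl=\binom ml\binom{m-l}{d-l}$,
\[
\binom ml\avg_{|S|=m}\|L_l^Sf_j\|^2=\sum_{\Gamma,\Gamma'}\frac{\langle Q_\Gamma f_j,Q_{\Gamma'}f_j\rangle}{\binom nd\binom dl}\binom{m-l}{d-l}.
\]
For each $j$, the right-hand side is a polynomial in $m$ of degree at most $l$.
The restrictions of such polynomials to $\{l,\dots,n\}$ form a closed subspace of $\mathbb R^{n-l+1}$.
Together with \eqref{eq:limit} and $t_n>0$, this proves (b).

For (c), note that \eqref{eq:kappa} is equivalent to $mt_m=1-(m-1)\kappa$ for $m=1,\dots,n$.
If $\Gap(n,1)=t_n$, then (b) and $t_1=1$ give this identity for some real $\kappa$.
Moreover, $0<nt_n\le1$ forces $0\le\kappa<1/(n-1)$.
Conversely, suppose the identity holds. With $c=c_{1,n-1}=(n-1)^{-2}$,
\[
c+(1-c)t_n=\frac{1+(n-2)[1-(n-1)\kappa]}{(n-1)^2}=\frac{1-(n-2)\kappa}{n-1}=t_{n-1},
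\]
so (a) applies.

\subsection{Position-dependent conditional gaps}

We begin with Theorem~\ref{thm:stop}.
Fix $f\in L_0^2(\Pi)$, and write $V_S=\var(f\mid X_{-S})$.
Multiplication by a bounded function of $X_{-S}$ commutes with $Q_\Gamma$ for every $\Gamma\subset S$.
Let $\gamma_S$ be a local bound for $(S,k)$.
Testing $L_k^S\succeq\gamma_SQ_S$ on $f\ind_F$ for all $F\in\sigma(X_{-S})$ gives
\[
\gamma_SV_S\le\avg_{\Gamma\subset S,\;|\Gamma|=k}\E[V_\Gamma\mid X_{-S}]\quad\text{almost surely}.
\]
The chain of sets is independent of $X$, and $S_{j+1}$ is a uniform subset of $S_j$.
Thus $\gamma_{S_j}V_{S_j}\le\E[V_{S_{j+1}}\mid\mathcal F_j]$ for $j<J$.

On $\{\tau\ge j\}$, let $M_j=\prod_{i<j}\gamma_{S_i}^{-1}$.
The variable $M_{j+1}\ind_{\tau>j}$ is nonnegative and $\mathcal F_j$-measurable, so
\[
\E[M_jV_{S_j}\ind_{\tau>j}]\le\E[M_{j+1}V_{S_{j+1}}\ind_{\tau>j}].
\]
Starting from $V_{S_0}=\|f\|^2$ and iterating, we obtain $\|f\|^2\le\E[MV_{S_\tau}]$.

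For $j<J$, we have $V_{S_j}\le\E[f^2\mid\mathcal F_j]$, and $M\ind_{\tau=j}$ is $\mathcal F_j$-measurable. Hence
\[
\E[MV_{S_\tau}\ind_{\tau<J}]\le\E[M\ind_{\tau<J}\,f(X)^2]\le A\|f\|^2 .
\]
The variable $V_{S_J}$ is a function of $(S_J,X_{-S_J})$, so
\[
\E[MV_{S_J}\ind_{\tau=J}]\le B\,\E V_{S_J}=B\langle f,L_lf\rangle .
\]
Adding the two bounds gives $(1-A)\|f\|^2\le B\langle f,L_lf\rangle$, which proves Theorem~\ref{thm:stop}.

For Corollary~\ref{cor:eps}, take $m_j=n-j$, and replace $\gamma_S$ by the smaller local bound $b_{|S|}\ind_{\gamma_S\ge b_{|S|}}$.
Let $\tau$ be the first $j$ at which this bound vanishes for $S_j$, with $\tau=J$ if there is none.
If the process stops at a set of size $m$, then $M=\prod_{k=m+1}^nb_k^{-1}$.
The corollary follows from Theorem~\ref{thm:stop} with
\[
A=\sum_{m=l+1}^n\varepsilon_m\prod_{k=m+1}^nb_k^{-1},\qquad B=\prod_{k=l+1}^nb_k^{-1}.
\]

Finally, we prove Theorem~\ref{thm:mean} by squaring the local operators, as in \citet{knabe} and in the Bochner method.
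The square root of $L_l^S$ commutes with $\gamma_S$, and its range lies in that of $Q_S$.
Conjugating $L_l^S\succeq\gamma_SQ_S$ by this square root gives $(L_l^S)^2\succeq\gamma_SL_l^S$. Consequently,
\[
\avg_{|S|=m}\|L_l^Sf\|^2\ge\avg_{|\Gamma|=l}\E\Big[(Q_\Gamma f)^2\avg_{S\supset\Gamma,\,|S|=m}\gamma_S\Big]\ge\bar\gamma\,\langle f,L_lf\rangle .
\]
By \eqref{eq:second}, $(1-c)L_l^2\succeq(\bar\gamma-c)L_l$ with $c=c_{l,m}$.
We may assume that $\bar\gamma>c$.
The spectrum of $L_l$ on $L_0^2(\Pi)$ then avoids the interval $(0,(\bar\gamma-c)/(1-c))$.
An isolated spectral point at $0$ would be an eigenvalue, which injectivity excludes.
This proves the theorem.

\end{document}
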